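# A Short Proof of the Greedy Guarantee for Message-Driven Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a platform grows a set of active users by broadcasting one message per round. Anonymous (2026) showed that the greedy policy approximates the optimal discounted active mass within a factor that depends only on the horizon, the discount factor, and an amplification parameter. Their proof bounds the optimal value function of an auxiliary objective and then transfers the bound to the true objective. We give a direct proof that sums one scalar inequality over time. It uses no value function, Bellman equation, or auxiliary objective. It also gives a better factor, which is optimal up to a constant for each fixed discount factor. Finally, we show that a condition on zero-weight nodes, used implicitly in the earlier proof, cannot be dropped.

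## 1. Introduction

Digital health programs can prompt their users with inexpensive messages, and they can reach new people through those users' social ties (Valente, 2012). The Message-Driven Recruitment (MDR) model of Anonymous (2026) combines the two mechanisms. In each round a platform broadcasts a message, which briefly raises the chance of recruitment along the ties that match it.

Optimal MDR policies are hard to compute, so it is natural to send whichever message has the largest expected immediate gain. The main guarantee of Anonymous (2026, Theorem 5.1) says that this greedy policy obtains at least a fraction

$$
\alpha(T,\gamma,\rho)=\frac{1}{\sum_{k=0}^{T-1}(\gamma(1+\rho))^k}\cdot\frac{1-\gamma}{1-\gamma^{T-1}} \tag{1}
$$

of the optimal reward. Here $T$ is the horizon, $\gamma$ is the discount factor, and $\rho$ bounds the extra recruitment per round that one unit of active weight can create.

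**Our approach.** We fix a competing policy and follow its expected recruited weight forward in time. In one round this number is at most multiplied by $1+\rho$ and then increased by greedy's first-round gain. The reward is a discounted sum of these numbers, so summing the inequality bounds the reward itself.

**Our contributions.**

- **A short proof:** We derive the guarantee from the definitions, with no helper lemmas or cited results (Theorem 4.1).
- **A better factor:** The same argument removes the second fraction in Eq. (1) and the last term of the geometric sum. The new factor is tight up to $(1-\gamma)^{-2}$ (Proposition 4.2).
- **Zero weights:** The earlier proof applies the amplification bound to all recruited nodes, although $\rho$ is defined using only nodes of positive weight. We make this condition explicit and show that the guarantee is false without it (Proposition 4.3).

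## 2. Related work

**The earlier proof.** The only previous proof we know is in Appendix B.1 of Anonymous (2026). It introduces an auxiliary objective $H_T$, which counts discounted new activations, and an optimal value function $V_t$ on active sets. It then takes five steps:

1. Rewrite the reward in terms of new activations (Lemma B.1).
2. Prove a Bellman equation for $V_t$ (Lemma B.2).
3. Telescope the definition of $\rho$ to bound the one-step gain (Lemma B.3).
4. Bound $V_t$ at every active set by induction (Lemma B.4).
5. Compare $H_T$ with the reward from above and from below (Eqs. (10) and (11) there).

We keep two of its ideas: the telescoping in step 3, and crediting greedy only with its first round. Steps 1, 2 and 5 disappear. Our geometric sum comes from the same kind of recurrence as in step 4, but we apply it to the partial rewards of one fixed policy. Step 5 is where the second fraction in Eq. (1) was lost, which explains why the shorter proof gives more. Our tightness example adapts the construction in their Proposition 5.2.

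**First-moment bounds for diffusion.** Bounding the expected size of a spreading process by a linear system is a standard technique for epidemics; see Ganesh et al. (2005) and Fagnani & Zino (2016, Section 3.3). Iterating a linear inequality is the discrete form of the argument of Gronwall (1919). We claim neither technique as new. Our observation is that they apply directly to the MDR reward under any adaptive policy.

**Greedy policies and adaptive recruitment.** Greedy guarantees for influence maximization usually rest on submodularity (Kempe et al., 2003), adaptive submodularity (Golovin & Krause, 2011), or an approximate form of it (Fujii & Sakaue, 2019). Neither proof of the MDR guarantee uses these properties. Pan et al. (2026) and Kong et al. (2026) study a different multi-round recruitment problem, in which the planner allocates a budget of referral vouchers.

## 3. Model

**Notation.** We follow the model and notation of Anonymous (2026). Sets are written in bold, and $\mathbb{E}_\pi$ is expectation over the trajectory of a policy $\pi$.

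### 3.1. The MDR model

An instance has a finite directed graph $\mathcal{G}=(\mathbf{V},\mathbf{E})$, a finite message set $\mathbf{L}$, and a seed set $\mathbf{S}^{(1)}\subseteq\mathbf{V}$. Nodes have weights $w_v\ge0$, and $w(\mathbf{X})=\sum_{v\in\mathbf{X}}w_v$. Each edge carries a baseline probability and a set of labels from $\mathbf{L}$.

**Recruitment dynamics.** Round $t$ starts with an active set $\mathbf{S}^{(t)}$. The policy picks $\ell^{(t)}\in\mathbf{L}\cup\{\emptyset\}$, where $\emptyset$ means silence. Its choice may be random and may depend on the whole history. Each inactive node $v$ then joins independently with probability $q_v(\mathbf{S}^{(t)},\ell^{(t)})$. No node ever leaves, so $\mathbf{S}^{(t+1)}\supseteq\mathbf{S}^{(t)}$. The expected weight recruited in one round from $\mathbf{S}$ under message $\ell$ is

$$
f(\mathbf{S},\ell)=\sum_{v\notin\mathbf{S}}q_v(\mathbf{S},\ell)\,w_v .
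$$

The standard example is the repeated independent cascade, with $q_v(\mathbf{S},\ell)=1-\prod_{u\in\mathbf{S}}(1-p_{u,v}(\ell))$. Here $p_{u,v}(\ell)$ is the baseline probability of $(u,v)$, boosted additively or multiplicatively (and capped at $1$) if the edge has label $\ell$. Our guarantee does not depend on the form of $q_v$.

**Objective.** Fix a horizon $T\ge2$ and a discount factor $\gamma\in(0,1)$. For $1\le h\le T$, let

$$
\widetilde R_h(\pi)=\sum_{t=1}^{h}\gamma^{t-1}\,\mathbb{E}_\pi\big[w(\mathbf{S}^{(t)}\setminus\mathbf{S}^{(1)})\big]. \tag{2}
$$

The goal is to maximize $\widetilde R_T(\pi)$, the discounted active mass with the seeds' contribution removed. Note that $\widetilde R_1(\pi)=0$.

## 4. Parameterized approximation for the greedy policy

**Greedy policy.** In round $t$, the policy $\pi_{\text{greedy}}$ sends a message maximizing $f(\mathbf{S}^{(t)},\ell)$. Ties may be broken arbitrarily.

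**Amplification parameter.** As in Anonymous (2026), the parameter $\rho\in[0,\infty)$ is the maximum of $\big(f(\mathbf{S}\cup\{v\},\ell)-f(\mathbf{S},\ell)\big)/w_v$ over all $\mathbf{S}$, all $\ell$, and all $v\notin\mathbf{S}$ with $w_v>0$. Every node $v$ of positive weight therefore satisfies

$$
f(\mathbf{S}\cup\{v\},\ell)\le f(\mathbf{S},\ell)+\rho\,w_v
\qquad\text{for all }\mathbf{S}\not\ni v\text{ and all }\ell. \tag{3}
$$

If there are non-seed nodes of weight zero, we require Eq. (3) for them too. The earlier proof uses the same requirement, in Eq. (8) of its Lemma B.3, and Proposition 4.3 shows that it cannot be omitted.

**Theorem 4.1** (Greedy guarantee)**.** *Consider an MDR instance with $T\ge2$, $\gamma\in(0,1)$ and amplification parameter $\rho$, in which any non-seed nodes of weight zero also satisfy Eq. (3). Then*

$$
\widetilde R_T(\pi_{\text{greedy}})\ge\alpha^\star(T,\gamma,\rho)\cdot\max_\pi\widetilde R_T(\pi),
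\qquad\text{where}\quad
\alpha^\star(T,\gamma,\rho)=\frac{1}{\sum_{k=0}^{T-2}(\gamma(1+\rho))^k}.
$$

**Interpreting $\alpha^\star$.** The sum in $\alpha^\star$ has one term fewer than the sum in Eq. (1), and $(1-\gamma)/(1-\gamma^{T-1})\le1$. Hence $\alpha^\star>\alpha$, and the guarantee of Anonymous (2026, Theorem 5.1) follows. When $\gamma(1+\rho)<1$, we have $\alpha^\star\ge1-\gamma(1+\rho)$ at every horizon, whereas $\alpha$ tends to $1-\gamma$ times this value.

*Proof of Theorem 4.1.* Let $g=\max_\ell f(\mathbf{S}^{(1)},\ell)\ge0$ and $\lambda=\gamma(1+\rho)$. Greedy recruits expected weight $g$ in round $1$, and these recruits are active at the start of rounds $2,\dots,T$. Thus

$$
\widetilde R_T(\pi_{\text{greedy}})\ge g\sum_{t=1}^{T-1}\gamma^t. \tag{4}
$$

Fix any policy $\pi$ and put $x_t=\mathbb{E}_\pi[w(\mathbf{S}^{(t)}\setminus\mathbf{S}^{(1)})]$. On any trajectory, adding the nodes of $\mathbf{S}^{(t)}\setminus\mathbf{S}^{(1)}$ to $\mathbf{S}^{(1)}$ one at a time and applying Eq. (3) gives

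$$
f(\mathbf{S}^{(t)},\ell^{(t)})\le g+\rho\,w(\mathbf{S}^{(t)}\setminus\mathbf{S}^{(1)}).
$$

The left side has expectation $x_{t+1}-x_t$, so

$$
x_{t+1}\le g+(1+\rho)\,x_t. \tag{5}
$$

For $1\le h\le T-1$, it follows that

$$
\begin{aligned}
\widetilde R_{h+1}(\pi)
&=\sum_{t=1}^{h}\gamma^t x_{t+1} &&\text{(By Eq. (2) and } x_1=0)\\
&\le g\sum_{t=1}^{h}\gamma^t+\lambda\sum_{t=1}^{h}\gamma^{t-1}x_t &&\text{(By Eq. (5))}\\
&\le \widetilde R_T(\pi_{\text{greedy}})+\lambda\,\widetilde R_h(\pi). &&\text{(By Eqs. (4) and (2))}
\end{aligned}
$$

Starting from $\widetilde R_1(\pi)=0$ and applying this for $h=1,\dots,T-1$ gives

$$
\widetilde R_T(\pi)\le(1+\lambda+\dots+\lambda^{T-2})\,\widetilde R_T(\pi_{\text{greedy}}).\qquad\square
$$

The remaining two results show the limits of Theorem 4.1 and play no part in its proof.

**Proposition 4.2** (Tightness)**.** *For every $T\ge2$, $\gamma\in(0,1)$ and $\rho>0$, there is an MDR instance with positive weights and amplification parameter $\rho$ such that*

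$$
0<\widetilde R_T(\pi_{\text{greedy}})\le\frac{\alpha^\star(T,\gamma,\rho)}{(1-\gamma)^2}\cdot\max_\pi\widetilde R_T(\pi).
$$

*Proof sketch (see Section A.1).* Greedy spends every round on a decoy that recruits nobody. Another policy enters a tree whose active weight grows by a factor $1+\rho$ per round.

**Proposition 4.3** (The zero-weight condition is needed)**.** *Fix $T\ge3$ and $\gamma\in(0,1)$. If one zero-weight node may violate Eq. (3), then there are instances with $\rho=1$ on which greedy obtains an arbitrarily small fraction of the optimal reward.*

*Proof sketch (see Section A.2).* A zero-weight node is the only route to a very heavy node. Greedy has no reason to recruit it, and the definition of $\rho$ ignores it.

**Indexing of the horizon.** For fixed $T$ and $\gamma$, these results show that greedy's worst-case ratio has order $\rho^{-(T-2)}$ as $\rho\to\infty$. Proposition 5.2 of Anonymous (2026) states an upper bound of order $\rho^{-(T-1)}$. That exponent cannot hold for the objective in Eq. (2); for instance, greedy is optimal when $T=2$. The difference is a shift by one round, since the proof of that proposition counts the recruits of round $t$ as members of $\mathbf{S}^{(t)}$. Under that convention the objective becomes $\gamma^{-1}\widetilde R_{T+1}$, and Theorem 4.1 gives the factor $\alpha^\star(T+1,\gamma,\rho)\ge\alpha(T,\gamma,\rho)$. So the guarantee in Eq. (1) follows under either convention.

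## 5. Conclusion and Discussions

The greedy guarantee for MDR follows from summing the growth inequality in Eq. (5). Working with the reward directly removes the dynamic programming from the proof and improves the factor.

Like the earlier proof, ours uses only greedy's first decision, so it applies to every policy that opens with a greedy message. Accounting for later decisions could narrow the gap of $(1-\gamma)^{-2}$ between Theorem 4.1 and Proposition 4.2. We leave the exact worst-case ratio open.

## A. Deferred proofs

Both constructions use the repeated independent cascade with baseline probabilities $0$ and additive boosts $1$. An edge out of an active node therefore succeeds exactly when its label is broadcast. Both have a single seed $s$ and *decoys* $u_1,\dots,u_{T-1}$. The edge $(s,u_i)$ has its own label $a_i$, and decoys have no outgoing edges.

### A.1. Proof of Proposition 4.2

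The tree below is the one used by Anonymous (2026, Appendix B.2).

*Proof.* Define $d$ by $d\sum_{t=1}^{T-1}t\gamma^{t-1}=(1-\gamma)^{-2}$. Since $\sum_{t\ge1}t\gamma^{t-1}=(1-\gamma)^{-2}$, we have $d>1$. Give each decoy weight $d$, and give $s$ weight $d/\rho$.

Take new labels $b_1,\dots,b_{T-1}$. Add a node $r$ of weight $1$ and an edge $(s,r)$ labeled $b_1$, and let $\mathbf{B}_1=\{r\}$. For $t=2,\dots,T-1$, give each $v\in\mathbf{B}_{t-1}$ a new child of weight $\rho w_v$ through an edge labeled $b_t$. Let $\mathbf{B}_t$ consist of $\mathbf{B}_{t-1}$ and these children. Then $w(\mathbf{B}_t)=(1+\rho)^{t-1}$.

**Amplification.** Each node $v$ has at most one outgoing edge with a given label $\ell$, and the head of that edge has weight at most $\rho w_v$. Activating $v$ can add only this head to the set recruited under $\ell$. So the amplification parameter is at most $\rho$. Equality holds for $\mathbf{S}=\emptyset$, $v=s$ and $\ell=a_1$.

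**Greedy reward.** While $r$ is inactive, the label of an inactive decoy gains $d>1$, and every other message gains at most $1$. Greedy therefore recruits one decoy in each of rounds $1,\dots,T-1$, so

$$
\widetilde R_T(\pi_{\text{greedy}})=\sum_{t=1}^{T-1}\gamma^t\,t\,d=\frac{\gamma}{(1-\gamma)^2}.
$$

**Optimal reward.** Broadcasting $b_1,\dots,b_{T-1}$ in order gives $\mathbf{S}^{(t+1)}=\{s\}\cup\mathbf{B}_t$. Hence

$$
\max_\pi\widetilde R_T(\pi)\ge\sum_{t=1}^{T-1}\gamma^t(1+\rho)^{t-1}=\frac{\gamma}{\alpha^\star(T,\gamma,\rho)}.
$$

Comparing the last two displays proves the claim. $\square$

### A.2. Proof of Proposition 4.3

*Proof.* Give $s$ and all decoys weight $1$. Add a path $s\to z\to y$ with $w_z=0$ and $w_y=M>0$, and give both of its edges a new label $b$.

The only node of positive weight with outgoing edges is $s$. Activating it raises $f(\cdot,\ell)$ by at most $1$, with equality for $\mathbf{S}=\emptyset$ and $\ell=a_1$. Thus $\rho=1$ for every $M$.

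While $z$ is inactive, message $b$ gains $0$ and the label of an inactive decoy gains $1$. Greedy therefore recruits only decoys in rounds $1,\dots,T-1$, and its reward does not depend on $M$. Broadcasting $b$ twice puts $y$ in $\mathbf{S}^{(3)}$ and earns at least $\gamma^2M$. The ratio tends to $0$ as $M\to\infty$. $\square$
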